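# The price of local observations: estimating and maximizing influence from inside a single cascade

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online influence maximization in sparse inhomogeneous random graphs whose distribution may change arbitrarily between rounds. The learner never sees its reward, and may only query the neighbors of $K$ nodes in the cascade it has started. We show that the reward can nevertheless be recovered from this view. For every bounded irreducible kernel, the fraction of the population that a cascade will reach can be estimated consistently from the unlabeled shape of its beginning. For kernels bounded by $b$ with Laplacian gap $a$, the minimax error is $K^{-(\gamma+o(1))/\log\log K}$, where $\gamma=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}$. With $K=T^\beta$ queries per round, the minimax quantile regret over $T$ rounds, divided by the number of nodes, is
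$$T^{\,1-((1+\beta)\gamma+o(1))/\log\log T}.$$
Local observations thus give sublinear regret in changing networks, but no polynomial number of them gives a polynomial saving. The results hold uniformly across the phase transition.

## 1 Introduction

Influence maximization is the problem of choosing the node from which a message will travel farthest (Kempe et al., 2003). When the network is unknown, most learning algorithms assume that entire cascades are observed. Lugosi, Neu and Olkhovskaya (2021) asked whether a small neighborhood of the seed could be enough. They proposed algorithms for the case where an inhomogeneous random graph is drawn in every round from one fixed distribution.

The fixed distribution is essential to their approach. In a supercritical graph on $n$ nodes, the influence of node $i$ is about $n\rho(i)\bar\rho$. Here $\rho(i)$ is the probability that a cascade from $i$ takes off, and $\bar\rho$ is the fraction of the population that it then reaches. The first factor can be observed locally. The second is never needed, because it is the same in all rounds.

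If the distribution changes, $\bar\rho$ becomes the weight of the current round, and the only evidence about it is the beginning of one cascade. This looks insufficient. A cascade oversamples well-connected nodes, the bias compounds over generations, and isolated nodes never appear in it. Yet $\bar\rho$ is a fraction of the whole population.

We show that the bias can be removed without learning the network, and we determine the cost of doing so. This gives a consistent estimator of the final size of a single cascade, the minimax rate for that problem, and the minimax regret against changing networks. Both rates are found up to the leading constant in the exponent.

Section 2 presents the results on estimation and Section 3 those on regret. Section 4 discusses earlier work and the assumptions. Sections 5–7 contain the proofs.

### 1.1 Problem setup

A symmetric matrix $P=(p_{i,j})$ with zero diagonal defines a random graph on $[n]$, in which the edges $\{i,j\}$ appear independently with probabilities $p_{i,j}$. We write $C_i$ for the component of $i$ and $c_i(P)=\mathbb E|C_i|$.

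An adversary fixes $P_1,\dots,P_T$ in advance. In round $t$:

1. the learner chooses a seed $A_t\in[n]$;
2. a graph $G_t$ is drawn from $P_t$, independently of the past;
3. the learner makes at most $K$ adaptive *queries*, each of which names $A_t$ or a node already revealed in this round, and returns its neighbors in $G_t$;
4. the learner earns, but does not observe, the size of the component of $A_t$ in $G_t$.

The degree and the censored component size used by Lugosi et al. (2021) can both be obtained from such queries.

Let $S^*_\alpha$ be the $\lceil(1-\alpha)n\rceil$-th smallest of the $n$ numbers $\sum_tc_i(P_t)$. The *$\alpha$-quantile regret* is
$$R_T^\alpha=S_\alpha^*-\mathbb E\sum_{t=1}^Tc_{A_t}(P_t).$$
For a constant sequence of matrices this agrees with their definition.

### 1.2 Inhomogeneous Erdős–Rényi random graphs

A *kernel* is a bounded, symmetric, measurable function $\kappa\ge0$ on $\mathcal X\times\mathcal X$, where $(\mathcal X,\mu)$ is a probability space. Write $\bar f=\int f\,d\mu$ and
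$$T_\kappa f(x)=\int\kappa(x,y)f(y)\,d\mu(y),\qquad d=T_\kappa1,\qquad Df=d\cdot f,\qquad L=D-T_\kappa .$$
The Laplacian $L$ is self-adjoint and annihilates constants. Moreover,
$$\langle f,Lf\rangle=\tfrac12\iint\kappa(x,y)\,(f(x)-f(y))^2\,d\mu\,d\mu\le\|\kappa\|_\infty\operatorname{Var}f. \tag{1}$$
A kernel is *irreducible* if there is no set $U$ with $0<\mu(U)<1$ such that $\kappa=0$ almost everywhere on $U\times U^c$. We identify a matrix $P$ with the kernel $nP$ on $[n]$ under the uniform measure, so that $T_\kappa=P$.

Fix $0<a<b$ with $b>1$. The adversary chooses from
$$\mathcal P_n=\{P:\ p_{i,j}\le b/n\text{ for all }i,j,\quad \langle f,Lf\rangle\ge a\operatorname{Var}f\text{ for all }f\}.$$
For these matrices, the spectrum of $L$ on mean-zero functions lies in $[a,b]$. The class contains every $P$ with off-diagonal entries in $[a/n,b/n]$. When $a<1$, it includes subcritical, critical and supercritical graphs. Our rates are expressed through
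$$\gamma=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad \Phi(s)=s^{-\gamma/\log\log s}.$$

The beginning of a cascade is described by a branching process $W(x)$, started from one individual of type $x$. An individual of type $y$ has a Poisson$(d(y))$ number of children, whose types are independent with density $\kappa(y,\cdot)/d(y)$. Put
$$\rho(x)=\mathbb P[|W(x)|=\infty],\qquad\theta_k(x)=\mathbb P[|W(x)|\ge k].$$
If $\kappa$ is continuous and irreducible on $[0,1]$ and $p_{i,j}=\kappa(i/n,j/n)/n$, then the largest component contains a fraction $\bar\rho+o(1)$ of the nodes with high probability (Bollobás et al., 2007, Theorem 3.1).

## 2 Observations of a single cascade

Consider one round. An estimator is given a seed $i$, makes at most $K$ queries, and returns a number $\widehat r$. Define
$$\mathcal E(K)=\limsup_{n\to\infty}\ \inf_{\widehat r}\ \sup_{P\in\mathcal P_n,\ i\in[n]}\ \mathbb E\left|\widehat r-\frac{|C_i|}{n}\right|.$$

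**Theorem 1 (Final size of one cascade).** *As $K\to\infty$,*
$$\mathcal E(K)=K^{-(\gamma+o(1))/\log\log K}.$$

Consistency needs neither a gap nor any knowledge of the kernel.

**Theorem 2 (Universal consistency).** *There are estimators $Z_j$, each making a bounded number of queries to an unlabeled rooted tree, with the following property. For every irreducible kernel and every type $x$, when the $Z_j$ are applied to $W(x)$,*
$$\mathbb E\left|Z_j-\bar\rho\,\mathbb I\{|W(x)|=\infty\}\right|\to0\qquad\text{as }j\to\infty.$$

The estimator rests on two observations. First, if a polynomial $q$ equals $1$ at zero and is small on $[a,b]$, then $q(L)\theta_k$ is close to the *population* average $\bar\theta_k\approx\bar\rho$. Second, $q(L)\theta_k(x)$ has an unbiased estimate that uses only the shape of $W(x)$, even though $L$ and the types are unknown.

Let $\mathrm{Ch}_\ell$ be the Chebyshev polynomial of degree $\ell$. Since $(b+a)/(b-a)=\cosh\gamma$, the polynomial
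$$q(z)=\mathrm{Ch}_\ell\Big(\frac{b+a-2z}{b-a}\Big)\Big/\cosh(\gamma\ell)$$
satisfies $q(0)=1$ and $|q|\le2e^{-\gamma\ell}$ on $[a,b]$. Expand $q(D-T_\kappa)=\sum_\omega q_\omega\,\omega$ into words $\omega$ of length at most $\ell$ in the letters $D$ and $T_\kappa$. All roots of $q$ lie in $[a,b]$, so $\sum_\omega|q_\omega|\le(1+2/a)^\ell$.

The *children* of a queried node are its neighbors other than the one through which it was found. Write $(X)_s=X(X-1)\cdots(X-s+1)$. The *probe* of a word $\omega=D^{s_0}T_\kappa D^{s_1}\cdots T_\kappa D^{s_r}$ at a node $v_0$ is the product of the following factors, where $X_j$ is the number of children of $v_j$.

- For $j=0,\dots,r-1$, take the factor $(X_j)_{s_j+1}$, and let $v_{j+1}$ be a uniformly random child of $v_j$.
- Take the factor $(X_r)_{s_r}$, and discard $s_r$ uniformly random children of $v_r$ together with their descendants.
- Take the indicator that the remaining tree rooted at $v_r$ has at least $k$ nodes.

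The probe stops as soon as a factor vanishes. It uses at most $\ell+k$ queries.

> **Algorithm 1: Cascade-Size$(\ell,K)$**
>
> **Parameters:** $\varepsilon=e^{-\gamma\ell}$, $k=\lceil\varepsilon^{-2}\rceil$, $\delta=\varepsilon^2$, $N=\lfloor\varepsilon^3K\rfloor$.
>
> 1. Explore the cascade breadth first. Put each new node in a *reserve* with probability $\delta$, and in the queue otherwise. Reserved nodes are not queried in this step.
> 2. Stop when the reserve has at least $N$ nodes, the queue is empty, or $\lceil2N/\delta\rceil$ queries have been made. If the reserve has fewer than $N$ nodes, return $Z=0$.
> 3. For each of the first $N$ reserved nodes, draw a word $\omega$ with probability proportional to $|q_\omega|$. Multiply its probe at that node by $\operatorname{sign}(q_\omega)\sum_{\omega'}|q_{\omega'}|$.
> 4. Return the average $Z$ of these $N$ numbers.
>
> If a cycle is ever found, return $0$.

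We always take $\ell$ large and $K\ge\varepsilon^{-6}$. Then $N\ge k$, and the number of queries is at most $\lceil2N/\delta\rceil+N(\ell+k)\le K$. The variance will be controlled by
$$\Gamma_\ell=(1+2/a)^{2\ell}(b+b^2)^\ell\,\ell!=e^{(1+o(1))\ell\log\ell}.$$
The bias decays geometrically in $\ell$ while the variance grows factorially, which explains the rate in Theorem 1.

## 3 Learning in changing networks

Define the normalized minimax regret
$$\mathcal R(T,K)=\limsup_{n\to\infty}\ \frac1n\ \inf_{\text{learners}}\ \sup_{P_1,\dots,P_T\in\mathcal P_n}R_T^\alpha .$$
Our learner averages the output of Algorithm 1 over blocks of rounds, which allows a larger degree $\ell$. Like Lugosi et al. (2021), we restrict it to a random sample of nodes.

> **Algorithm 2: Local Exp3**
>
> **Parameters:** the largest $\ell$ with $2\Gamma_\ell\le e^{-7\gamma\ell}KT$, and $B=\lceil e^{-2\gamma\ell}T\rceil$.
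>
> **Initialization:** draw a list $V_0$ of $\lceil\alpha^{-1}\log T\rceil$ independent uniform nodes. Start Exp3 (Auer et al., 2002) with arms $V_0$ and horizon $\lfloor T/B\rfloor$.
>
> **For** each block of $B$ rounds, **repeat**
>
> 1. Seed the node chosen by Exp3 in every round of the block, and run Cascade-Size$(\ell,K)$ each time.
> 2. Average the $B$ outputs, clip the result to $[0,1]$, and pass it to Exp3 as the reward.
>
> Play arbitrarily in the remaining rounds.

**Theorem 3 (Minimax regret).** *Fix $\alpha\in(0,1/2)$ and $\beta>0$. As $T\to\infty$, uniformly over $K\ge T^\beta$,*
$$T\,\Phi(KT)^{1+o(1)}-O(\sqrt T)\ \le\ \mathcal R(T,K)\ \le\ T\,\Phi(KT)^{1-o(1)}+\sqrt T\log T.$$
*Algorithm 2 attains the upper bound.*

Substituting for $K$, and using that $\mathcal R(T,K)$ is nonincreasing in $K$, gives the following.

**Corollary 4.** *If $K=\lceil T^\beta\rceil$, then*
$$\mathcal R(T,K)=T^{\,1-((1+\beta)\gamma+o(1))/\log\log T}.$$
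*For $\zeta\in(0,1/2)$, the smallest $K$ with $\mathcal R(T,K)\le T^{1-\zeta}$ is $T^{(\zeta/\gamma+o(1))\log\log T}$.*

The learner is not told the regime, and the networks may cross the critical point any number of times.

## 4 Discussion

**Previous work.** The closest work is that of Lugosi et al. (2021), from which we take the local feedback model and the quantile benchmark. Their distribution is fixed, and their algorithms rank nodes without estimating the size of the giant component. Khim et al. (2019) allow adversarial graphs and compete with the best node. Their learner sees the whole cascade, and their normalized regret bound is of order $\sqrt{nT}$.

Alimohammadi et al. (2022) estimate outbreak sizes on expanders from the neighborhoods of *uniformly sampled* nodes. Such samples are what our learner lacks. Clum and Mixon (2020) estimate the parameters of an SIR model from early infections. To our knowledge, nonparametric estimation of the final size from the beginning of one cascade has not been established before.

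Our problem contains a version of the unseen-species problem for Poisson mixtures (Mao and Lindsay, 2007). The use of Chebyshev polynomials for upper bounds and of moment matching for lower bounds follows Wu and Yang (2019). Ali (2026) uses the same tools, and the same balance of geometric bias against factorial variance, to find a sharp exponent for bivariate Poisson mixtures. These papers treat independent samples. The new ingredients here are the simulation of the Laplacian along a cascade, a pair of kernels whose entire trees nearly match, and the reduction to regret. Section 5 adapts two standard tools, the ghost field (Aizenman and Barsky, 1987) and sprinkling (Ajtai et al., 1982).

**Tightness of the regret bounds.** The lower bounds use only stochastic block models with entries in $[a/n,b/n]$. They allow the learner to use node labels, which our estimator needs only to detect cycles. The hard sequence $P_1,\dots,P_T$ is even i.i.d. from an unknown distribution.

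The slow rate is caused by change and confinement to the cascade together. Suppose that $P_t$ is constant. By Lemmas 5 and 6 below, Exp3 on $V_0$ with reward $\mathbb I\{|C_{A_t}|\ge K\}$ then has normalized regret $O(\sqrt T\log T+T/\sqrt K)$. The same bound holds for changing $P_t$ if the learner may also explore from one uniform node in each round and multiply the two indicators. One such control per round is therefore worth more than any polynomial number of queries inside the cascade.

**The assumptions.** Some connectivity is necessary. For $1<\lambda<b$, compare $G(n,\lambda/n)$ with a graph that has edge probability $b/n$ on $\lambda n/b$ of the nodes and no other edges. Their cascades begin identically and have different final sizes. Symmetry is also necessary. In the directed model $p_{i,j}=w_j/n$, the beginning of a cascade depends only on the mean of $w$, whereas the final size depends on its distribution.

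We let $n\to\infty$ first and measure rewards in units of $n$. The results therefore say nothing about the finer differences between subcritical seeds.

## 5 Multi-type branching processes

From now on, $C$ and $c$ without subscripts denote positive constants depending only on $a$ and $b$. A term $o_n(1)$ tends to zero as $n\to\infty$ with the other parameters fixed, uniformly in the matrices and the seeds.

Call a kernel *admissible* if $\kappa\le b$, $d\ge a/2$, and $\langle f,Lf\rangle\ge a\operatorname{Var}f$ for all $f$. Every $P\in\mathcal P_n$ with $n\ge2$ is admissible, since testing the gap on the indicator of a node gives $d\ge a(1-1/n)$. For an admissible kernel, the operator $M=I-L/b=(I-D/b)+T_\kappa/b$ preserves nonnegativity, and
$$\|M^rf-\bar f\|_2\le(1-a/b)^r\|f\|_2. \tag{2}$$
Let $\rho^\delta$ denote the survival probability for the kernel $(1-\delta)\kappa$.

**Lemma 5.** *For an admissible kernel, all $x$, all $k\ge1$ and all $\delta\in(0,1/2]$,*
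$$0\le\theta_k(x)-\rho(x)\le C/\sqrt k,\qquad0\le\rho(x)-\rho^\delta(x)\le C\sqrt\delta .$$

*Proof.* For $h>0$, put $u_h(x)=1-\mathbb Ee^{-h|W(x)|}$. Conditioning on the first generation gives $g(u_h)=h+T_\kappa u_h$, where $g(z)=-\log(1-z)$. We claim that
$$u_h(x)-\rho(x)\le C\sqrt h. \tag{3}$$
We may assume $h\le1$. Write $u=u_h$.

We first show that $u\ge c\bar u$. From $1-e^{-z}\ge z/(1+z)$ we get $h+T_\kappa u\le(2+b)u$. Hence $Mu\le4u$ and $u\le h+b\bar u\le(2+2b)\bar u$. By (2), for a sufficiently large $r=r(a,b)$,
$$4^r(2+b)\,u\ \ge\ T_\kappa M^ru\ \ge\ d\,\bar u-b\|M^ru-\bar u\|_2\ \ge\ a\bar u/4 .$$

Now let $v=u_{h'}$ with $0<h'<h$, so that $c\bar v\le v\le u$. The symmetry of $T_\kappa$ gives
$$\int\big(vg(u)-ug(v)\big)\,d\mu=h\bar v-h'\bar u\le h\bar v .$$
Since $g(z)/z=1+z/2+z^2/3+\cdots$, the integrand is at least $uv(u-v)/2\ge c\bar v(u-v)^2/2$. Thus $\|u-v\|_2\le C\sqrt h$, and pointwise
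$$u-v\le g(u)-g(v)\le h+b\|u-v\|_2\le C\sqrt h.$$
Letting $h'\downarrow0$ proves (3).

The first statement of the lemma follows from $(1-e^{-1})(\theta_k-\rho)\le u_{1/k}-\rho$.

For the second, cut each parent–child link with probability $\delta$. The part $W^\delta$ attached to the root is the branching process of $(1-\delta)\kappa$. Given $W^\delta$ and its types, the number of cut links leaving it is Poisson with mean at most $\delta b|W^\delta|$. If $W$ is infinite, then either $W^\delta$ is infinite or there is such a link. Hence $\rho\le1-\mathbb Ee^{-\delta b|W^\delta|}$. Now apply (3) to $(1-\delta)\kappa$, which is admissible with $a/2$ in place of $a$. $\square$

We will use the standard coupling between the graph and the branching process. If all $p_{i,j}\le b/n$, then an adaptive exploration with $K$ queries, from one seed or from two distinct seeds, is within total variation distance $CK^2/n$ of the same exploration of independent branching processes. Indeed, replacing Bernoulli variables by Poisson variables costs at most $b^2/n$ per query. The expected number of revealed nodes is $O(K)$, so each query meets an earlier node with probability $O(K/n)$.

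Computing two moments with this coupling shows that, for fixed $h$ and weights $0\le y_j\le b/n$,
$$\mathbb E\Big|\sum_jy_j\big(\mathbb I\{|C_j|\ge h\}-\theta_h(j)\big)\Big|=o_n(1). \tag{4}$$
This remains true when one given node is deleted from the graph.

**Lemma 6.** *For $P\in\mathcal P_n$, $i\in[n]$ and fixed $k$,*
$$\mathbb E\Big|\frac{|C_i|}n-\bar\rho\,\mathbb I\{|C_i|\ge k\}\Big|\le\frac C{\sqrt k}+o_n(1).$$
*Consequently, $c_i(P)/n=\rho(i)\bar\rho+o_n(1)$.*

*Proof.* For every $h$ we have $|C_i|\le h+\sum_j\mathbb I\{|C_j|\ge h\}$. By (4) and Lemma 5, this gives $\mathbb E(|C_i|/n-\bar\rho)_+=o_n(1)$. So the positive part of the difference in the statement has expectation $o_n(1)$. By Lemma 5, it remains to prove that
$$c_i(P)/n\ge\rho(i)\bar\rho-o_n(1). \tag{5}$$

Fix small $\delta,\eta>0$. The graph $G-i$ can be coupled to contain independent graphs $G'$ and $G''$ on $[n]\setminus\{i\}$, with edge probabilities $(1-\delta)p_{j,j'}$ and $\delta p_{j,j'}$.

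Let $U_1,U_2\subseteq[n]\setminus\{i\}$ be disjoint sets of size at least $\eta n$. By (2), there is an $r=r(a,b,\eta)$ with $\mathbf 1_{U_1}^{\mathsf T}M^r\mathbf 1_{U_2}\ge\eta^2n/2$. Since $0\le M\le I+P/b$ entrywise, we have $\mathbf 1_{U_1}^{\mathsf T}P^s\mathbf 1_{U_2}=\Omega(n)$ for some $1\le s\le r$. Walks that repeat a node or visit $i$ contribute $O(1)$ to this sum. Hence the expected number $m_1$ of paths of length $s$ from $U_1$ to $U_2$ in $G''$ is $\Omega(n)$.

Let $m_2$ be the expected number of ordered pairs of such paths that share an edge, equal pairs included. The union of such a pair is a connected graph of bounded size, so $m_2=O(n)$. By Janson's inequality (Janson et al., 2000, Chapter 2), there is no such path with probability at most $\exp(-m_1^2/(2m_2))\le e^{-c'n}$, where $c'=c'(a,b,\delta,\eta)>0$.

Fix $h>1/c'$, and let $U$ be the union of the components of $G'$ of size at least $h$. These components can be split into two groups in at most $2^{n/h}$ ways. So, with high probability, $G''$ joins the two groups of every split in which both have at least $\eta n$ nodes. On this event, one component $H$ of $G-i$ contains all but at most $3\eta n$ nodes of $U$.

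Apply (4) to $G'$ with the weights $1/n$ and $p_{i,j}$, and use Lemma 5. With high probability,
$$|H|/n\ge\bar\rho-C(\sqrt\delta+\eta),\qquad\sum_{j\in H}p_{i,j}\ge(P\rho)(i)-C(\sqrt\delta+\eta).$$
The edges at $i$ are independent of $H$, and $\rho=1-e^{-P\rho}$. So $i$ is joined to $H$ with conditional probability at least $\rho(i)-C(\sqrt\delta+\eta)$. As $\delta$ and $\eta$ are arbitrary, (5) follows. $\square$

## 6 Proofs of the upper bounds and of Theorem 2

**Lemma 7.** *Let $\kappa\le b$, and let $Y$ be the number computed in step 3 of Algorithm 1 at the root of $W(x)$. Then*
$$\mathbb EY=(q(L)\theta_k)(x),\qquad\mathbb EY^2\le\Gamma_\ell .$$

*Proof.* If $X$ is Poisson with mean $d\le b$, then $\mathbb E[(X)_sF(X-s)]=d^s\,\mathbb EF(X)$ for every $F\ge0$. In particular,
$$\mathbb E(X)_s^2=d^s\,\mathbb E(X+s)_s=d^s\sum_{j=0}^s\binom sj(s)_{s-j}\,d^j\le s!\,(b+b^2)^s. \tag{6}$$
The subtrees of the children of the root are i.i.d. and independent of their number.

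We show by induction on the number of letters $T_\kappa$ that the probe of $\omega$ has mean $(\omega\theta_k)(x)$. For $\omega=D^s$, this is the Poisson identity above, with $F(j)$ the probability that a root with $j$ independent subtrees has at least $k$ nodes in total. For $\omega=D^sT_\kappa\omega'$ and $d(x)>0$, the mean is
$$d(x)^{s+1}\int\frac{\kappa(x,y)}{d(x)}\,(\omega'\theta_k)(y)\,d\mu(y)=(\omega\theta_k)(x).$$
If $d(x)=0$, both sides vanish.

The orders of the falling factorials in a probe add up to the length of the word. So the same induction, with (6), bounds the second moment of a probe by $\ell!\,(b+b^2)^\ell$. Averaging over the random word gives both claims. $\square$

**Lemma 8.** *Let $\kappa\le b$, and run Algorithm 1 on $W(x)$. There is a random variable $Z^\circ$ with $\mathbb E(Z-Z^\circ)=0$ and $\mathbb E(Z-Z^\circ)^2\le\Gamma_\ell/N$ such that*
$$\mathbb E\big|Z^\circ-\bar\theta_k\,\mathbb I\{|W(x)|\ge k\}\big|\le3\|\kappa\|_\infty\|q(L)\theta_k-\bar\theta_k\|_2+\theta_k(x)-\rho^\delta(x)+\frac2N. \tag{7}$$

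*Proof.* Let $\mathcal S$ be the event that $N$ nodes are reserved, and let $x_1,\dots,x_N$ be their types. Set
$$Z^\circ=\mathbb I_{\mathcal S}\,\frac1N\sum_{j=1}^N(q(L)\theta_k)(x_j).$$
Given steps 1–2 and these types, the subtrees of the reserved nodes are independent branching processes. Lemma 7 therefore gives the claims about $Z-Z^\circ$.

Put $f=|q(L)\theta_k-\bar\theta_k|$. When a node of type $y$ is queried, the sum of $f$ over its reserved children has mean $\delta\,T_\kappa f(y)\le\delta\|\kappa\|_\infty\|f\|_2$. Steps 1–2 make at most $3N/\delta$ queries, so
$$\mathbb E|Z^\circ-\bar\theta_k\mathbb I_{\mathcal S}|\le3\|\kappa\|_\infty\|f\|_2.$$

Since $N\ge k$, the event $\mathcal S$ implies $|W(x)|\ge k$. It can fail in two ways. The queue can empty only if the thinned process $W^\delta$ is finite. The query limit can be reached with a nonempty queue and too small a reserve only if the first $\lceil2N/\delta\rceil$ coin tosses reserve fewer than $N$ nodes. By Chebyshev's inequality, this has probability at most $2/N$. Thus $\mathbb P[\mathcal S]\ge\rho^\delta(x)-2/N$, and (7) follows. $\square$

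**Lemma 9.** *Run Algorithm 1 from the same seed $i$ in $B$ rounds, with matrices in $\mathcal P_n$. Let $C_{i,t}$ be the component of $i$ in round $t$, and let $\widehat r$ be the average output clipped to $[0,1]$. If $2\Gamma_\ell\le\varepsilon^5KB$, then*
$$\mathbb E\Big|\widehat r-\frac1B\sum_t\frac{|C_{i,t}|}n\Big|\le C\varepsilon+o_n(1).$$

*Proof.* First run the algorithm on independent branching processes $W_t(i)$. For an admissible kernel, the spectral theorem gives $\|q(L)\theta_k-\bar\theta_k\|_2\le2\varepsilon$. By (7) and Lemma 5,
$$\mathbb E\big|Z_t^\circ-\bar\rho_t\,\mathbb I\{|W_t(i)|\ge k\}\big|\le C\varepsilon.$$
The variables $Z_t-Z_t^\circ$ are independent and centered. Their average has second moment at most $\Gamma_\ell/(NB)\le\varepsilon^2$. Clipping does not increase the distance to a point of $[0,1]$, so
$$\mathbb E\Big|\widehat r-\frac1B\sum_t\bar\rho_t\,\mathbb I\{|W_t(i)|\ge k\}\Big|\le C\varepsilon .$$
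The quantity inside this expectation is at most $1$ and is determined by $K+k$ queries per round. The coupling of Section 5 transfers the bound to the graphs at a cost of $o_n(1)$. Lemma 6 completes the proof. $\square$

**Proof of the upper bound in Theorem 1.** Take $B=1$ and the largest $\ell$ with $2\Gamma_\ell\le e^{-5\gamma\ell}K$. Then $\ell=(1+o(1))\log K/\log\log K$. Hence $\varepsilon=\Phi(K)^{1+o(1)}$, and $K\ge\varepsilon^{-6}$ for large $K$. Apply Lemma 9. $\square$

**Proof of the upper bound in Theorem 3.** The parameters of Algorithm 2 satisfy $\varepsilon=\Phi(KT)^{1+o(1)}$ and $2\Gamma_\ell\le\varepsilon^5KB$. Since $K\ge T^\beta$, we also have $K\ge\varepsilon^{-6}$ for large $T$.

Draw in advance, for every block and every arm, the clipped reward that the arm would receive. By Lemma 9, its mean is within $C\varepsilon+o_n(1)$ of the block average of $c_i(P_t)/n$. The choice made by Exp3 in a block is independent of the entries for that block.

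For every table of rewards in $[0,1]$ with $m$ arms and $J$ rounds, the expected regret of Exp3 is at most $3\sqrt{Jm\log m}$ (Auer et al., 2002, Corollary 3.2). With probability at least $1-1/T$, the list $V_0$ contains a node with $\sum_tc_i(P_t)\ge S^*_\alpha$. Therefore
$$R_T^\alpha/n\le1+B+C\varepsilon T+3\sqrt{BT\,|V_0|\log|V_0|}+o_n(1).$$
Finally, $\sqrt{BT}\le\varepsilon T+\sqrt T$ and $\sqrt{|V_0|\log|V_0|}=o(\log T)$, while $\log T=\Phi(KT)^{-o(1)}$. $\square$

**Proof of Theorem 2.** For $j\ge2$, let $Z_j$ be the output of Algorithm 1 with $(a,b)=(1/j,j)$. Take $\ell$ so large that $\varepsilon\le1/j$, and then $K$ so large that $\Gamma_\ell/N\le1/j$. The corresponding polynomial $q_j$ satisfies $q_j(0)=1$, $|q_j|\le1$ on $[0,j]$, and $|q_j|\le2/j$ on $[1/j,j]$.

Fix an irreducible kernel, and let $j\ge\|\kappa\|_\infty$. By (1), the null space of $L$ consists of the constants. The spectral theorem and dominated convergence give $q_j(L)\rho\to\bar\rho$ in $L^2$. Since $\theta_k\downarrow\rho$ and $\|q_j(L)\|\le1$, the first term on the right of (7) tends to zero.

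If kernels increase to a limit, their survival probabilities converge almost everywhere to that of the limit (Bollobás et al., 2007, Theorem 6.4). The equation $\rho^\delta=1-e^{-(1-\delta)T_\kappa\rho^\delta}$ then gives $\rho^\delta(x)\to\rho(x)$ for every $x$. So the other terms in (7) also tend to zero. The theorem follows from Lemma 8, because $\bar\theta_k\mathbb I\{|W(x)|\ge k\}\to\bar\rho\,\mathbb I\{|W(x)|=\infty\}$ boundedly. $\square$

## 7 Proofs of the lower bounds

Fix $b'\in(\max\{1,a\},b)$, and define $\gamma'$ like $\gamma$, with $b'$ in place of $b$. Constants may now also depend on $b'$. It suffices to prove the lower bounds with $\gamma'$, since $\gamma'\to\gamma$ as $b'\uparrow b$.

### 7.1 Two kernels with nearly the same cascades

**Lemma 10.** *For all large $\ell$, there are kernels $\kappa^\pm$ with values in $[a,b]$ on finite probability spaces $(\mathcal X^\pm,\mu^\pm)$, and numbers*
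$$\Delta=e^{-(\gamma'+o(1))\ell},\qquad\tau=(C/\ell)^\ell,$$
*with the following properties. Both spaces contain two types $\uparrow,\downarrow$ with $\mu^\pm(\uparrow)=\mu^\pm(\downarrow)\ge2/5$, and:*

1. *For $x\in\{\uparrow,\downarrow\}$, the outcome of any exploration of $W(x)$ with $K$ queries has laws under $\kappa^+$ and $\kappa^-$ within total variation distance $K\tau$.*
2. *For $x\in\{\uparrow,\downarrow\}$, we have $|\rho^+(x)-\rho^-(x)|\le C\tau^{1/3}$. Moreover, $\rho^\pm(\downarrow)\ge c$ and $\rho^\pm(\uparrow)-\rho^\pm(\downarrow)\ge c$.*
3. *$\bar\rho^--\bar\rho^+\ge c\Delta$.*

*Proof.* **Step 1: construction.** Let $w_0<\dots<w_\ell$ be the extreme points of the Chebyshev polynomial of degree $\ell$ rescaled to $[a,b']$, and let $l_0,\dots,l_\ell$ be their Lagrange basis. The numbers $l_j(0)$ alternate in sign. Interpolating that polynomial therefore gives $\sum_j|l_j(0)|=\cosh(\gamma'\ell)$. Let $\sigma$ be the signed measure with mass $l_j(0)/\cosh(\gamma'\ell)$ at $w_j$. Then
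$$\int d|\sigma|=1,\qquad\int d\sigma=\frac1{\cosh(\gamma'\ell)},\qquad\int w^j\,d\sigma=0\quad(1\le j\le\ell).$$

For an entire function $F=\sum_jF_jw^j$, put $\|F\|_*=\sum_j|F_j|\ell^j$. This norm is submultiplicative. If $F(0)=0$ and $\ell\ge b$, then
$$\Big|\int F\,d\sigma\Big|\le\sum_{j>\ell}|F_j|b^j\le(b/\ell)^\ell\|F\|_*. \tag{8}$$

Let $\lambda$ be the midpoint of $(\max\{1,a\},b')$. Put $\varphi(w)=1-(1-w/b)^m$, where $m\ge1$ is the least integer with $\lambda\varphi(a)^2\ge a$. Let $\nu^+$ and $\nu^-$ be the positive and negative parts of $\ell^{-m}\sigma$. Set
$$\Lambda^\pm=1+\int d\nu^\pm,\qquad\Delta=\Lambda^+-\Lambda^-=\frac{\ell^{-m}}{\cosh(\gamma'\ell)}.$$

The space $\mathcal X^\pm$ consists of two *common* types $\uparrow,\downarrow$, each of mass $1/2$, and of *rare* types $w$ with masses given by $\nu^\pm$. Define a symmetric function $J$ by
$$J(\uparrow,\uparrow)=b',\qquad J(\uparrow,\downarrow)=J(\downarrow,\downarrow)=\lambda,$$
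$$J(\uparrow,w)=J(\downarrow,w)=w,\qquad J(w,w')=\lambda\varphi(w)\varphi(w').$$
Let $\mu^\pm$ be the masses divided by $\Lambda^\pm$, and let $\kappa^\pm=\Lambda^\pm J$. Since $a\le J\le b'$ and $1\le\Lambda^\pm\le1+\ell^{-m}$, the kernels take values in $[a,b]$ for large $\ell$. The factors $\Lambda^\pm$ cancel in the branching process.

**Step 2: the cascades.** Put $\varphi_1(w)=w$ and $\varphi_2=\varphi$. Both polynomials vanish at zero. So, for $\ell\ge m$, the integrals $I_j=\int\varphi_j\,d\nu^\pm$ do not depend on the sign. They are of order $\ell^{-m}$, because $2I_j=\ell^{-m}\int\varphi_j\,d|\sigma|$.

Say that a rare individual has class 1 if its parent is common, and class 2 otherwise. An individual of class $j$ has type distribution $\varphi_j\nu^\pm/I_j$, whatever the exact type of its parent. Recording only the labels $\uparrow,\downarrow,1,2$ thus gives a four-type Galton–Watson process.

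The offspring laws of $\uparrow$ and $\downarrow$ in this process do not depend on the sign. A rare individual of type $w$ has Poisson$(w)$ common children, each equally likely to be $\uparrow$ or $\downarrow$. Independently, it has Poisson$(\psi(w))$ children of class 2, where $\psi=\lambda I_2\varphi$. The two offspring laws of class $j$ are therefore within total variation distance
$$\frac{\ell^{-m}}{I_j}\sum_{u,v\ge0}\Big|\int\varphi_j(w)\,e^{-w-\psi(w)}\,\frac{w^u\psi(w)^v}{u!\,v!}\,d\sigma(w)\Big|.$$
Every integrand vanishes at zero. Also $\|w\|_*=\ell$, $\|\varphi_j\|_*\le(1+\ell)^m$ and $\|\psi\|_*\le C$. By (8), the expression is at most
$$C(b/\ell)^\ell(1+\ell)^me^{2\ell}\le\tau,$$
if the constant in $\tau$ is large enough. Coupling the two processes one query at a time proves property 1, for a root of any of the four types.

**Step 3: survival probabilities.** By Step 2, for each of the four roots, the probability of reaching size $k$ differs between the signs by at most $k\tau$. Both kernels are admissible. Lemma 5 with $k=\lceil\tau^{-2/3}\rceil$ shows that the four survival probabilities differ by at most $C\tau^{1/3}$.

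The common individuals dominate a Poisson$(\lambda)$ branching process, and $\lambda>1$. Hence $\rho^\pm(\uparrow),\rho^\pm(\downarrow)\ge c$. For either sign, $\rho=1-e^{-T_\kappa\rho}$, $T_\kappa\rho\le b$, and
$$T_\kappa\rho(\uparrow)-T_\kappa\rho(\downarrow)=(b'-\lambda)\rho(\uparrow)/2.$$
This proves property 2.

**Step 4: final sizes.** For a rare type,
$$\rho^\pm(w)=1-\exp\big(-y^\pm w-z^\pm\psi(w)\big),$$
where $y^\pm=(\rho^\pm(\uparrow)+\rho^\pm(\downarrow))/2$ and $z^\pm$ is the survival probability of class 2. By Step 3, these two functions differ by at most $C\tau^{1/3}$ on $[a,b']$. Each is entire, vanishes at zero, and has $\|\cdot\|_*$-norm at most $Ce^\ell$. By (8), the two numbers
$$\Lambda^\pm\bar\rho^\pm=y^\pm+\int\rho^\pm\,d\nu^\pm$$
differ by at most $C\tau^{1/3}$. Both are at least $c$. Since $\Lambda^+-\Lambda^-=\Delta$ and $\tau^{1/3}=o(\Delta)$, property 3 follows. $\square$

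Suppose that the nodes are given types $x_1,\dots,x_n$ whose frequencies converge to $\mu^\pm$, and let $p_{i,j}=\kappa^\pm(x_i,x_j)/n$ for $i\ne j$. Then $P\in\mathcal P_n$. Explorations of bounded length converge to those of the branching process of $\kappa^\pm$, and so do the probabilities $\theta_k$. By Lemmas 5 and 6,
$$\max_i\big|c_i(P)/n-\rho^\pm(x_i)\,\bar\rho^\pm\big|\to0. \tag{9}$$

### 7.2 Proof of the lower bound in Theorem 1

Choose $\ell=(1+o(1))\log K/\log\log K$ so that $K\tau\le\Delta^2$. This is possible because $\tau/\Delta^2=e^{-(1+o(1))\ell\log\ell}$. Give the seed the type $\uparrow$, and give the other nodes independent types from $\mu^\pm$. The labels of the other nodes are exchangeable and carry no information.

We may assume that the estimator takes values in $[0,1]$. By property 1, its expectations under the two signs differ by at most $\Delta^2+o_n(1)$. By (9) and properties 2 and 3, the expectations of $|C_i|/n$ differ by at least $c\Delta-o_n(1)$. So, for large $K$ and $n$, the mean absolute error is at least $c\Delta/4$ under one of the signs. Finally, $\Delta=K^{-(\gamma'+o(1))/\log\log K}$. $\square$

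### 7.3 Proof of the lower bound in Theorem 3

Choose $\ell=(1+o(1))\log(KT)/\log\log(KT)$ so that $KT\tau\le\Delta^2$. We construct a random sequence of matrices and bound the average regret. It suffices to consider deterministic learners.

**Step 1: the adversary.** Give each node a permanent hidden *mark* $e_i\in\{-1,+1\}$, independently and uniformly. In round $t$, draw a uniform sign $\xi_t$. Then draw the type $x_{t,i}$ of each node independently from
$$\mu^{\xi_t}-\frac{e_i\xi_t}{10}\,(\delta_\uparrow-\delta_\downarrow),$$
where $\delta_x$ is the point mass at $x$. Let $P_t$ have off-diagonal entries $\kappa^{\xi_t}(x_{t,i},x_{t,j})/n$. Nodes with mark $+1$ thus tend to have type $\uparrow$ in the rounds with the larger giant component.

The type frequencies in round $t$ converge to $\mu^{\xi_t}$. By (9), a node with mark $e$ has mean normalized influence $r_e+o_n(1)$, where
$$r_e=\frac12\sum_{\xi=\pm}\bar\rho^\xi\Big(\bar\rho^\xi-\frac{e\xi}{10}\big(\rho^\xi(\uparrow)-\rho^\xi(\downarrow)\big)\Big).$$
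Properties 2 and 3 give $r_+-r_-\ge c\Delta$.

**Step 2: the benchmark.** Given $e_i=+1$, the variable $S_i=\sum_t\rho^{\xi_t}(x_{t,i})\bar\rho^{\xi_t}$ is a sum of $T$ independent terms in $[0,1]$ with mean $r_+$. Hence $\mathbb E[(Tr_+-S_i)_+\mid e_i=+1]\le\sqrt T$.

With high probability, at least $(1/2-\alpha-o_n(1))n$ nodes with mark $+1$ have cumulative influence at most $S_\alpha^*$. Summing $(Tr_+-S_i)_+$ over these nodes and using (9) gives
$$\mathbb ES^*_\alpha/n\ge Tr_+-\frac{\sqrt T}{1-2\alpha}-o_n(1). \tag{10}$$

**Step 3: the learner cannot find the marks.** The labels are exchangeable, and with probability $1-o_n(1)$ no query returns, as a child, a node seen earlier in the game. So, up to $o_n(1)$ in total variation, uniformly over learners, the game runs as follows.

- A seed that has not been seen before has a uniform mark.
- In round $t$, the sign $\xi_t$ and the type of the seed are drawn as in Step 1. The learner then explores the branching process of $\kappa^{\xi_t}$.
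- The revealed nodes receive fresh, uninformative labels. Given the past, the sign, and the explored tree with its types, their marks are independent and follow Bayes' rule.

Since $\mu^\pm(\uparrow)=\mu^\pm(\downarrow)\ge2/5$, each new mark equals $-1$ with conditional probability at least $3/8$.

Fix the history before round $t$. It determines the seed and the query rule. Let $Q_x^\xi$ be the law of the observation under $\kappa^\xi$ from a root of type $x$, and put $Q^\circ=\frac12\sum_\xi\int Q_x^\xi\,d\mu^\xi(x)$. Given all the marks drawn so far, with $e$ the mark of the seed, the observation has law
$$Q^\circ-\frac e{20}\Big[(Q_\uparrow^+-Q_\uparrow^-)-(Q_\downarrow^+-Q_\downarrow^-)\Big].$$
By property 1, this law is within distance $K\tau$ of $Q^\circ$, which does not depend on any mark. It also has the same support as $Q^\circ$.

Now modify the game. In each round, draw the observation from $Q^\circ$. Then draw the sign, the types and the new marks from their true conditional law, given that observation and the mark of the seed. This changes the law of the whole game by at most $KT\tau$ in total variation.

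In the modified game, all observations and seeds can be generated first, and the marks afterwards in order of appearance. Each mark then equals $-1$ with probability at least $3/8$, conditionally on the entire transcript. Returning to the true game, for large $T$ and $n$,
$$\mathbb P[e_{A_t}=-1]\ge\tfrac38-KT\tau-o_n(1)\ge\tfrac13 .$$

**Step 4: conclusion.** Given the marks, $P_t$ is independent of $A_t$. Hence
$$\mathbb E\,c_{A_t}(P_t)/n\le r_+-(r_+-r_-)/3+o_n(1).$$
Together with (10), this shows that the average of $R_T^\alpha/n$ over the adversary's choices is at least
$$cT\Delta-\frac{\sqrt T}{1-2\alpha}-o_n(1).$$
Some fixed sequence in $\mathcal P_n$ has at least this regret. Since $\Delta=(KT)^{-(\gamma'+o(1))/\log\log(KT)}$, the proof is complete. $\square$

## References

M. Aizenman and D. J. Barsky. Sharpness of the phase transition in percolation models. *Communications in Mathematical Physics*, 108:489–526, 1987.

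M. Ajtai, J. Komlós and E. Szemerédi. Largest random component of a $k$-cube. *Combinatorica*, 2:1–7, 1982.

E. Ali. Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047, 2026.

Y. Alimohammadi, C. Borgs and A. Saberi. Algorithms using local graph features to predict epidemics. In *SODA*, 2022. arXiv:2110.08961.

P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

B. Bollobás, S. Janson and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms*, 31(1):3–122, 2007.

C. Clum and D. G. Mixon. Parameter estimation in the SIR model from early infections. arXiv:2008.04286, 2020.

S. Janson, T. Łuczak and A. Ruciński. *Random Graphs*. Wiley, 2000.

D. Kempe, J. Kleinberg and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, pages 137–146, 2003.

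J. Khim, V. Jog and P.-L. Loh. Adversarial influence maximization. In *ISIT*, 2019. arXiv:1611.00350.

G. Lugosi, G. Neu and J. Olkhovskaya. Learning to maximize global influence from local observations. arXiv:2109.11909, 2021.

C. X. Mao and B. G. Lindsay. Estimating the number of classes. *Annals of Statistics*, 35(2):917–930, 2007.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2):857–883, 2019.
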